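\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\mcA}{\mathcal{A}}
\newcommand{\mcB}{\mathcal{B}}
\newcommand{\mcF}{\mathcal{F}}
\newcommand{\mcH}{\mathcal{H}}
\newcommand{\mcO}{\mathcal{O}}
\newcommand{\mcP}{\mathcal{P}}
\newcommand{\mcR}{\mathcal{R}}
\newcommand{\mcT}{\mathcal{T}}
\newcommand{\mcU}{\mathcal{U}}
\newcommand{\eps}{\varepsilon}
\newcommand{\MMD}{\mathrm{MMD}}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\title{Smoothness and Mode Dropping in GANs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Smooth losses make GAN training stable, in the sense that gradient descent approaches stationarity. We ask whether a smooth loss can also guarantee that training reaches the data, and we prove an impossibility theorem. Take any convex loss whose discriminators have thirteen controlled derivatives and which separates distributions at a matching rate. In every dimension $d\ge2$, for an open and dense set of data distributions, the loss has local minima that omit part of the data. For losses that meet the usual stability conditions, these minima persist for every large number of particles, withstand reweighting, and confine gradient descent from an open set of initializations. For generic data they accumulate at the data distribution, so local convergence fails too. The theorem covers kernel and smooth neural discriminators, inf-convolution regularization, and instance noise. The proof constructs one polynomial of degree twelve that the optimal discriminator of every such loss is forced to imitate.
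\end{abstract}

\section{Introduction: the price of smoothness}\label{sec:intro}

A generative adversarial network \citep{goodfellow} with an optimal discriminator minimizes a loss $J_\nu(\mu)$ that compares the generated distribution $\mu$ with the data distribution $\nu$. \citet{chu} explained the common stabilization techniques as ways of making this loss smooth. Let $\Phi_\mu$ be the optimal discriminator, that is, the derivative of $J_\nu$ at $\mu$. Their condition (D1) bounds $\nabla\Phi_\mu$, and their other two conditions are
\begin{itemize}
\item[\textbf{(D2)}] $|\nabla\Phi_\mu(x)-\nabla\Phi_\mu(x')|\le\beta_1|x-x'|$,
\item[\textbf{(D3)}] $|\nabla\Phi_\mu(x)-\nabla\Phi_{\mu'}(x)|\le\beta_2W_1(\mu,\mu')$.
\end{itemize}
They also gave a recipe that imposes these conditions on an arbitrary loss.

Consider a generator that moves each of its samples freely in a domain $X$. A \textbf{gradient step} replaces $\mu$ by its image under
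\[
T_\mu(x)=\Pi_X\big(x-\gamma\nabla\Phi_\mu(x)\big),\qquad 0<\gamma\le\frac1{\beta_1+\beta_2},
\]
where $\Pi_X$ is the projection onto $X$. For the $N$-particle generator of \citet{chu}, this is projected gradient descent with learning rate $N\gamma$, and the largest allowed value is the rate they recommend. Their stability guarantee takes the following form.

\begin{proposition}[cf.\ \citealp{chu}, Theorem 1]\label{prop:descent}
Under (D2) and (D3), a gradient step lowers the loss by at least $\frac1{2\gamma}\int|T_\mu(x)-x|^2\,d\mu$.
\end{proposition}

This shows that training becomes stationary, but it does not say where. There are reasons to hope that it ends at $\nu$. The loss is convex in $\mu$, the number of particles can be as large as we like, and we have great freedom in designing the discriminator. We therefore ask:
\begin{enumerate}[label=Q\arabic*.]
\item Can a smooth GAN loss be designed so that all of its local minima are global?
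\item If bad minima exist, are they removed by perturbing the data, adding particles, training the particle weights, or starting close to the data?
\end{enumerate}

We answer both questions negatively, for a class of losses defined by two inequalities.
\begin{enumerate}
\item Every loss in the class has mode-dropping local minima for an open and dense set of data distributions (Theorem~\ref{thm:main}). We assume no kernel structure, invariance, or differentiability in $\mu$.
\item Under (D2) and (D3), these minima confine gradient descent regardless of overparameterization (Theorem~\ref{thm:dynamics}).
\item The class contains the regularized losses of \citet{chu}, neural discriminators with analytic activations, and $f$-divergences with instance noise (Section~\ref{sec:examples}).
\item The worst-case error of these minima is at least an inverse power of the smoothness constant (Proposition~\ref{prop:floor}).
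\end{enumerate}

Our smoothness condition involves more derivatives than (D1)--(D3), and we do not settle whether those three conditions alone force bad minima. Genericity is meant in the topology of $W_1$, and the omitted regions are small compared with the resolution of the discriminator.

\subsection{Related work}

\paragraph{Convergence guarantees}
\citet{arbel} proved convergence of the maximum mean discrepancy (MMD) gradient flow under a condition on the trajectory. Regularized variants, with guarantees that again involve side conditions or residual terms, were studied by \citet{glaser} and \citet{tian}. \citet{chizat26} prove global convergence for the nonsmooth Coulomb kernel and local convergence to regular positive densities for smoother Riesz kernels, and they leave the general global question open. \citet{lin} treat uniform targets. The positive result closest to our setting is that of \citet{logarajah}. For the one-dimensional Gaussian kernel and finitely supported data, they show that sufficiently many weighted particles eliminate all spurious local minima. By Theorem~\ref{thm:dynamics}, the analogous statement fails on every convex body of dimension two or more.

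\paragraph{Bad equilibria}
\citet{arora} showed that discriminators of limited capacity cannot detect a lack of diversity. In our setting the discriminator does detect the missing mode. \citet{sun} found bad basins of the empirical Jensen--Shannon GAN, and \citet{becker} found stable bad equilibria for kernel discriminators in a model with isolated points. Stable spurious critical points of the sliced Wasserstein loss are studied in \citet{sliced}. Each of these landscape results concerns a particular kind of loss, and so leaves room for a better design.

\paragraph{Sources of the method}
Smooth kernels behave like polynomials at small scales. This is the flat limit of \citet{driscoll}, and it also underlies moment-matching lower bounds for mixtures \citep{wu}. Perturbing a sum of two squares and exploiting the Cayley--Bacharach relations among its zeros is Hilbert's method; see \citet{reznick} and \citet{blekherman}. Moving the critical values of a plane polynomial independently goes back to Brusotti. We combine these ideas with convex duality.

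\subsection{Notation}
Throughout, $d\ge2$ and $X\subset\R^d$ is compact and convex with nonempty interior. The set $\mcP(X)$ of probability measures is compact under the Wasserstein distance $W_1$. A function on $X$ is \emph{smooth} if it is the restriction of a $C^\infty$ function on $\R^d$, and $\|g\|_k=\max_{|\alpha|\le k}\sup_X|\partial^\alpha g|$. Let $\mcB$ be the uniform closure of the smooth functions with $\|g\|_{13}\le1$. It is compact and convex, and its elements have Lipschitz twelfth derivatives. Its integral probability metric (IPM) is
\[
\zeta(\mu,\mu')=\max_{g\in\mcB}\int g\,d(\mu-\mu')\le\sqrt d\,W_1(\mu,\mu').
\]
When we say that (D2) and (D3) hold, we mean that there are $C^1$ functions $\Phi_\mu$ with
\[
\frac{d}{dh}J_\nu\big((1-h)\mu+h\mu'\big)\Big|_{h=0^+}=\int\Phi_\mu\,d(\mu'-\mu)\qquad\text{for all }\mu,\mu'\in\mcP(X),
\]
and that they satisfy both bounds with constants $\beta_1,\beta_2>0$ independent of $\nu$.

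\section{Traps of smooth GAN losses}\label{sec:main}

\begin{definition}[Smooth GAN loss]\label{def:loss}
A \textbf{smooth GAN loss} of order $p\ge1$ is a family of convex functions $J_\nu:\mcP(X)\to[0,\infty)$, indexed by $\nu\in\mcP(X)$, with $J_\nu(\nu)=0$ and the following two properties.
\begin{itemize}
\item[\textbf{(L1)}] There is $\beta\ge1$ such that $|J_\nu(\mu)^{1/p}-J_\nu(\mu')^{1/p}|\le\beta\,\zeta(\mu,\mu')$ for all $\mu,\mu',\nu$.
\item[\textbf{(L2)}] Let $\mcT$ be the linear space of smooth $g$ for which some constant $C_g$ satisfies
\[
\Big|\int g\,d(\mu-\nu)\Big|\le C_g\,J_\nu(\mu)^{1/p}\qquad\text{for all }\mu,\nu.
\]
Then $\mcT$ is dense in the smooth functions for the norm $\|\cdot\|_{12}$.
\end{itemize}
\end{definition}

Condition (L1) says that the discriminators are smooth, and (L2) says that they are universal. The exponent is typically $1$ for a distance, and $2$ for a squared distance or a divergence. Table~\ref{tab} lists examples.

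\begin{table}[ht]
\centering
\caption{Smooth GAN losses. Precise assumptions are in Section~\ref{sec:examples}.}\label{tab}
\smallskip
\begin{tabular}{lccc}
\toprule
Loss & $p$ & Theorem~\ref{thm:main} & Theorem~\ref{thm:dynamics}\\
\midrule
IPM of a smooth universal class & 1 & $\checkmark$ & \\
Minimax GAN, smooth network, penalized output scale & 2 & $\checkmark$ & \\
Gaussian $\MMD^2$ & 2 & $\checkmark$ & $\checkmark$\\
Inf-convolution losses of \citet{chu} & 2 & $\checkmark$ & $\checkmark$\\
JS, KL, or reverse KL with instance noise & 2 & $\checkmark$ & $\checkmark$\\
\bottomrule
\end{tabular}
\end{table}

We use a strong notion of local minimum.

\begin{definition}[Hole and trap]\label{def:trap}
Let $H$ be an open set with $\nu(H)>0$ whose closure $\overline H$ lies in the interior of $X$. Let $\mcA$ be the set of minimizers of $J_\nu$ over $\mcP(X\setminus H)$, and let $J_*$ be the minimum. We call $H$ a \textbf{hole} and $\mcA$ its \textbf{trap} if there is an open set $H'\supset\overline H$ with $\mu(H')=0$ for every $\mu\in\mcA$.
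\end{definition}

Thus the best generators that avoid $H$ also keep their distance from it. By (L2), $J_*>0$. Every distribution supported close enough to the support of some $\mu\in\mcA$ still avoids $H$, however its mass is allocated. It therefore lies in $\mcA$ or has a strictly larger loss. In particular, if a generator map depends continuously on its parameters in the supremum norm, then every parameter that realizes an element of $\mcA$ is a local minimum.

\begin{theorem}[Smoothness forces mode dropping]\label{thm:main}
Let $J$ be any smooth GAN loss and let $\eps>0$. There is an open and dense set $\mcU_\eps\subset\mcP(X)$ such that, for every $\nu\in\mcU_\eps$, the loss $J_\nu$ has a hole $H$ whose trap lies within $W_1$-distance $\eps$ of $\nu$. On a nonempty open subset of $\mcU_\eps$, the hole has mass $\nu(H)\ge c_d$, where $c_d>0$ depends only on $d$.
\end{theorem}

The next theorem shows that stable training does not leave the vicinity of a trap. A \textbf{reweighting step} replaces $\mu$ by any $\mu'\ll\mu$ with $J_\nu(\mu')\le J_\nu(\mu)$. This includes exact optimization of mixture weights.

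\begin{theorem}[Stable training stays trapped]\label{thm:dynamics}
Suppose in addition that $p\ge2$ and that (D2) and (D3) hold. Then the sets $\mcU_\eps$ and the holes in Theorem~\ref{thm:main} can be chosen as follows. For each $\nu\in\mcU_\eps$ there is $0<\eta<\nu(H)/2$ such that
\[
\mcR=\{\mu:\ \mu(H)<\eta,\ J_\nu(\mu)<J_*+\eta\}
\]
is a $W_1$-neighborhood of the trap, and:
\begin{enumerate}[label=(\alph*)]
\item Every sequence of gradient steps that starts in $\mcR$ stays in $\mcR$, and hence at a positive distance from $\nu$.
\item If it starts in $\mcR$ with no mass in $H$, then it never puts mass in $H$, even if arbitrary reweighting steps are interleaved.
\item For all large $N$, the loss of the $N$-particle generator, with equal or with trainable weights, has a local minimum with no particle in $H$. Its value is at least $J_*$, while the global minimum tends to $0$ as $N\to\infty$.
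\end{enumerate}
\end{theorem}

Because $\mcU_\eps$ is open and dense, every distribution can be approximated by finite data sets in $\mcU_\eps$, and also by smooth positive densities in $\mcU_\eps$. The interior of $\mcR$ likewise contains smooth positive densities, and large samples from them lie in $\mcR$ with high probability.

By Baire's theorem, $\bigcap_n\mcU_{1/n}$ is a dense $G_\delta$ set. For data in this set, \emph{every} neighborhood of $\nu$ contains an open set of initializations from which training fails. A further intersection gives the same conclusion for countably many losses at once.

Smoothness is essential here. The loss $W_1(\mu,\nu)$ satisfies Definition~\ref{def:loss} with one derivative in place of thirteen, and it has no traps. Indeed, moving every sample a small fraction of the way along an optimal coupling lowers it.

\section{Verifying (L1) and (L2) for common losses}\label{sec:examples}

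Call a class $\mcF$ of smooth functions \textbf{admissible} if it is bounded for $\|\cdot\|_{13}$ and its span is dense for $\|\cdot\|_{12}$. The density holds whenever the span contains $x\mapsto\phi(w\cdot x+b)$ for all small $(w,b)$, where $\phi$ is analytic and not a polynomial. To see this, differentiate in $w$ at $0$ to obtain every monomial. Hence fully connected tanh, sigmoid, or softplus networks of a fixed architecture, with parameters in a ball about the origin, form an admissible class. So does the unit ball of the reproducing kernel Hilbert space $\mcH$ of $e^{-\pi|x-y|^2}$, since $\mcH$ contains $q(x)e^{-\pi|x|^2}$ for every polynomial $q$.

\begin{proposition}[Smooth discriminators]\label{prop:nets}
Let $\mcF$ be admissible. Then $\sup_{D\in\mcF}|\int D\,d(\mu-\nu)|$ is a smooth GAN loss of order $1$. Let $\lambda>0$, and let $\ell$ be smooth and concave with $\ell(0)=0<\ell'(0)$. Then
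\[
J_\nu(\mu)=\sup_{D\in\mcF,\ t\in\R}\ \int\ell(tD)\,d\mu+\int\ell(-tD)\,d\nu-\lambda t^2
\]
is a smooth GAN loss of order $2$.
\end{proposition}

The minimax GAN corresponds to $\ell(u)=\log\frac2{1+e^{-u}}$. Next, write $\hat\xi\in\mcH$ for the mean embedding of a signed measure $\xi$, so that $\MMD(\mu,\nu)=\|\hat\mu-\hat\nu\|_\mcH$.

\begin{proposition}[Inf-convolution]\label{prop:infconv}
Let $I_\nu$ be a loss on signed measures with $I_\nu(\nu)=0$ and convex conjugate $I_\nu^\star$. Suppose that $I_\nu(\xi)\ge c\min(m,m^2)$, where $m=\|\hat\xi-\hat\nu\|_\mcH$ and $c>0$ is fixed. Let $\mathcal K$ be a closed convex neighborhood of $0$ in $\mcH$, and let $\lambda>0$. Then
\[
J_\nu(\mu)=\sup_{\varphi\in\mathcal K}\ \int\varphi\,d\mu-I^\star_\nu(\varphi)-\lambda\|\varphi\|_\mcH^2
\]
is a smooth GAN loss of order $2$ that satisfies (D2) and (D3).
\end{proposition}

When $\mathcal K$ bounds the Lipschitz constants of $\varphi$ and $\nabla\varphi$, this is the triply regularized loss of \citet{chu}. The hypothesis on $I_\nu$ holds for $W_1$ and, by Pinsker's inequality, for the JS and KL divergences, each set to $+\infty$ off $\mcP(X)$. Taking $\mathcal K=\mcH$ and $I_\nu=+\infty$ off $\{\nu\}$ gives a multiple of $\MMD^2$.

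\begin{proposition}[Instance noise]\label{prop:noise}
Let $f\in C^2(0,\infty)$ satisfy $f(1)=f'(1)=0$, $f''>0$, and $|\log f''(u)|\le C(1+|\log u|)$. Let $\phi$ be a centered isotropic Gaussian density. Then the $f$-divergence $D_f(\mu*\phi\,\|\,\nu*\phi)$ is a smooth GAN loss of order $2$ that satisfies (D2) and (D3). So is any average of these losses over variances in a compact subset of $(0,\infty)$.
\end{proposition}

This covers JS with instance noise \citep{sonderby}. It also covers the noise-averaged KL objectives used to distill diffusion models \citep{luo}, provided that the noise levels lie in such a compact set.

\section{Building a hole with a rigid polynomial}\label{sec:poly}

On a small ball, a smooth discriminator is close to a polynomial. We look for a polynomial that has a negative well, enclosed by a positive ridge, and that is determined up to scale by its zeros outside the ridge. For $y=(y_1,y')\in\R\times\R^{d-1}$, put
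\[
s(y)=y_1,\qquad t(y)=|y'|^2-2,\qquad \rho=\max(|s|,|t|).
\]

\begin{proposition}[Rigid polynomial]\label{prop:poly}
There are a polynomial $P$ on $\R^d$, numbers $0<\rho_0<\rho_1<1$, and a compact set $Z\subset\{\rho>\rho_1\}$ with the following properties.
\begin{itemize}
\item[\textbf{(P1)}] $P$ has degree $12$ and leading form $y_1^{12}+|y'|^{12}$. It is nonnegative on $\{\rho\ge\rho_0\}$ and negative at some point $b$.
\item[\textbf{(P2)}] $P>0$ on the collar $K=\{\rho_0\le\rho\le\rho_1\}$. For $u\in\{s,t\}$, we have $\nabla(u^2)\cdot\nabla P<0$ on $K\cap\{|u|\ge\rho_0\}$.
\item[\textbf{(P3)}] The polynomials of degree at most $12$ that vanish on $Z$ together with their gradients are exactly the scalar multiples of $P$.
\end{itemize}
\end{proposition}

In one variable, no sign-changing polynomial is rigid in the sense of (P3), because its double zeros are also double zeros of a square of no larger degree. This is where we need $d\ge2$.

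\subsection{From rigid polynomials to matching moments}

Fix a probability measure $\sigma$ with support $Z$. Fix a ball $\Omega=\{|y|\le R\}$ whose interior contains $Z$ and $\{\rho\le\rho_1\}$, and such that $P(y)\ge c|y|^{12}$ for $|y|\ge R$, with $c>0$. Write $[q]$ for the coefficient of $y_1^{12}$ in a polynomial $q$.

\begin{proposition}\label{prop:twin}
There is $\kappa>0$ such that, for all small $h\ge0$, some $\tau_h\in\mcP(\Omega)$ satisfies $\tau_h(\{b\})\ge\kappa$ and
\[
\int q\,d(\sigma-\tau_h)=h\,[q]\qquad\text{for every polynomial $q$ of degree at most $12$.}
\]
\end{proposition}

So $\sigma$ almost matches the moments of $\tau_h$, although it misses an atom of fixed mass. None of these objects depends on the loss.

\section{Forcing the discriminator with convex duality}\label{sec:force}

We now plant a small copy of $\tau_h$ in the data. Start from a probability measure with finite support in the interior of $X$. After a translation, write it as $\nu_0=w\delta_0+\nu'$, where $w>0$ and $\nu'(\{0\})=0$. Let $S_r(y)=ry$, and for small $r>0$ define
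\begin{gather*}
\bar\mu_r=w\,S_{r\#}\sigma+\nu',\qquad
\bar\nu_r=w\,S_{r\#}\tau_{\sqrt r}+\nu',\qquad
\mcO_r=\{\nu:W_1(\nu,\bar\nu_r)<r^{13}\},\\
H=S_r\{\rho<\rho_0\},\qquad H'=S_r\{\rho<\rho_1\},\qquad \Delta=r^{25/2}.
\end{gather*}
For $\nu\in\mcO_r$, let $J_*$ be the minimum of $J_\nu$ over $\mcP(X\setminus H)$.

In this section and its proofs, the constants $c,C>0$ and the meaning of ``small $r$'' may depend on $X$, $p$, $\nu_0$, and finitely many functions $g\in\mcT$ with their constants $C_g$. They do not depend on $r$, $\nu$, or $\beta$.

\begin{proposition}[Size of the loss]\label{prop:size}
For small $r$ and all $\nu\in\mcO_r$,
\[
\nu(H)\ge w\kappa/2,\qquad c\Delta^p\le J_*\le J_\nu(\bar\mu_r)\le C\beta^p\Delta^p.
\]
\end{proposition}

The loss need not be differentiable, so we work with a dual substitute for the optimal discriminator. Let $\Lambda=p\beta J_*^{1-1/p}$. A \textbf{certificate} is a function $\Phi\in\Lambda\mcB+\R$ such that
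\begin{equation}\label{eq:cert}
\Phi\ge0\ \text{ on }X\setminus H,\qquad
J_\nu(\mu)\ge J_*+\int\Phi\,d\mu\quad\text{for all }\mu\in\mcP(X).
\end{equation}

\begin{proposition}[Shape of the discriminator]\label{prop:shape}
For each $\eps'>0$ there is $c'>0$, independent of $\beta$, such that the following holds when $r\le c'\beta^{-2p}$ and $\nu\in\mcO_r$. A certificate exists, and for every certificate $\Phi$ there is $\Gamma\ge\Delta^p$ with
\[
\|\Gamma^{-1}\Phi\circ S_r-P\|_{C^1(\Omega)}\le\eps'.
\]
\end{proposition}

Here $\|g\|_{C^1(\Omega)}=\sup_\Omega(|g|+|\nabla g|)$. The mechanism is as follows. A certificate must tell $\bar\mu_r$ from $\nu$, and their moments almost agree, so its Taylor polynomial must be large. It is also nonnegative outside $H$ and comparatively small on $S_rZ$. Rigidity leaves only one possible shape.

\subsection{From the discriminator's shape to an error floor}

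By (P2), a certificate is positive on the collar $S_rK$, so the minimizers avoid this collar. This gives Theorem~\ref{thm:main}. Descent in the collar points away from $H$, which gives Theorem~\ref{thm:dynamics}. Since the dependence on $\beta$ is explicit, we also obtain a tradeoff between smoothness and accuracy.

\begin{proposition}[Error floor]\label{prop:floor}
Let $J$ be a smooth GAN loss for which all monomials of degree at most $12$ belong to $\mcT$ with $C_g\le1$. Then, for some $\nu$, the loss $J_\nu$ has a trap at $W_1$-distance at least $c\beta^{-2p}$ from $\nu$, where $c>0$ depends only on $X$ and $p$.
\end{proposition}

\section{Future work}

\paragraph{The critical smoothness}
One derivative is compatible with the absence of traps, and thirteen are not. The exact threshold is unknown. It is also unknown how large the traps can be for natural data distributions.

\paragraph{Ways around the theorem}
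Our results indicate what a convergence guarantee for arbitrary data could use instead. It could use rougher discriminators, or a loss that changes during training. It could insert samples far from the current ones, or combine reweighting with full support, as in \citet{chizatbach}. We have also not analyzed inexact discriminators, or the parameter dynamics of neural generators, which couple the motions of different samples.

\appendix

\section{Proofs for Sections~\ref{sec:intro} and~\ref{sec:main}}

The two theorems use Propositions~\ref{prop:poly}--\ref{prop:shape}, which are proved independently in Appendices~\ref{app:poly} and~\ref{app:force}.

\begin{proof}[Proof of Proposition~\ref{prop:descent}]
Integrate the derivative of $J_\nu$ along the segment from $\mu$ to $\mu'$. By (D3),
\[
J_\nu(\mu')-J_\nu(\mu)\le\int\Phi_\mu\,d(\mu'-\mu)+\frac{\beta_2}2W_1(\mu,\mu')^2.
\]
Take $\mu'=T_{\mu\#}\mu$ and $v(x)=T_\mu(x)-x$. By (D2), the right side is at most
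$\int\big(\nabla\Phi_\mu\cdot v+\frac{\beta_1+\beta_2}2|v|^2\big)d\mu$.
The optimality condition for the projection gives $\nabla\Phi_\mu\cdot v\le-|v|^2/\gamma$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $\nu_0$ as in Section~\ref{sec:force}, and apply Proposition~\ref{prop:shape} with $\eps'<\min_KP$. For small $r$ and $\nu\in\mcO_r$, we obtain a certificate $\Phi$ that is positive on $S_rK\supset H'\setminus H$. Let $\mu$ minimize $J_\nu$ over $\mcP(X\setminus H)$. By \eqref{eq:cert}, $\int\Phi\,d\mu\le0$ and $\Phi\ge0$ on the support of $\mu$. Hence $\mu(H')=0$. Since $\nu(H)\ge w\kappa/2$, the set $H$ is a hole.

Next, $J_{\nu_n}(\mu_n)\to0$ implies $W_1(\mu_n,\nu_n)\to0$. Indeed, any limit point $(\mu,\nu)$ of the pairs satisfies $\int g\,d\mu=\int g\,d\nu$ for all $g\in\mcT$, so $\mu=\nu$. As $J_*\le C\beta^p\Delta^p$, the trap lies within $\eps$ of $\nu$ for small $r$, uniformly over $\nu\in\mcO_r$.

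Let $\mcU_\eps$ be the union of the sets $\mcO_r$ over all $\nu_0$ and all $r$ below the resulting threshold, which depends on $\nu_0$. This set is open. It is dense because $\bar\nu_r\to\nu_0$ as $r\to0$ and the measures $\nu_0$ are dense. When $\nu_0$ is a Dirac mass we have $w=1$, which proves the last claim with $c_d=\kappa/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dynamics}]
We keep the same construction and lower the threshold on $r$.

\emph{Step 1: derivatives on the trap are certificates.}
For $\mu^*\in\mcA$, put $\Phi=\Phi_{\mu^*}-\int\Phi_{\mu^*}\,d\mu^*$. The derivative of $J_\nu$ at $\mu^*$ towards $\delta_x$ is $\Phi(x)$, so minimality gives $\Phi\ge0$ outside $H$. Convexity gives the second condition in \eqref{eq:cert}. Apply (L1) to $(1-h)\mu^*+h\mu'$ and $(1-h)\mu^*+h\mu''$, and let $h\to0$. This yields
\[
\int\Phi\,d(\mu'-\mu'')\le\Lambda\,\zeta(\mu',\mu'')\qquad\text{for all }\mu',\mu''\in\mcP(X).
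\]
If $\Phi$ were outside the closed convex set $\Lambda\mcB+\R$, a signed measure would strictly separate it from that set. This measure would have total mass zero, so it would be a positive multiple of some $\mu'-\mu''$. That contradicts the last display.

\emph{Step 2: no sample enters the hole.}
By (P2) and compactness, there is $c_0>0$ such that
\begin{equation}\label{eq:out}
y\in K,\quad |v-\nabla P(y)|\le c_0,\quad h>0,\quad |hv|\le c_0
\quad\Longrightarrow\quad\rho(y-hv)>\rho(y).
\end{equation}
To see this, expand $u(y-hv)^2$ to first order, where $u\in\{s,t\}$ satisfies $|u(y)|=\rho(y)$.

Apply Proposition~\ref{prop:shape} with $\eps'=c_0/2$. Since $p\ge2$, for small $r$ we also have
\[
|\nabla\Phi_{\mu^*}|\le\sqrt d\,\Lambda\le C\beta^p\Delta\le r^{12}/2\qquad\text{for all }\mu^*\in\mcA.
\]
By (D3) and the uniform bound $\Gamma\ge\Delta^p$, the trap has a neighborhood $\mathcal N$ in which each $\mu$ satisfies, for some $\Gamma>0$,
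\[
|\nabla\Phi_\mu|\le r^{12}\ \text{ on }X,\qquad
|r\Gamma^{-1}\nabla\Phi_\mu(ry)-\nabla P(y)|\le c_0\ \text{ for }y\in K.
\]
A gradient step then moves each point by at most $r^{12}/(\beta_1+\beta_2)$. Points outside $H'$ are at distance at least $cr$ from $H$, so for small $r$ they cannot enter it. On $S_rK$ the projection is inactive, and \eqref{eq:out} shows that the step strictly increases $\rho(x/r)$. Thus, for $\mu\in\mathcal N$, the map $T_\mu$ sends $X\setminus H$ into itself and has no fixed point in $S_rK$. In particular, $(T_{\mu\#}\mu)(H)\le\mu(H)$.

\emph{Step 3: the invariant region.}
The map $\mu\mapsto\mu(H)$ is lower semicontinuous, and $J_\nu$ is continuous by (L1). So every limit point of elements of $\mcR$, as $\eta\to0$, lies in $\mcA$. By compactness, we can fix $\eta<\nu(H)/2$ with $\mcR\subset\mathcal N$. The region $\mcR$ contains the open set $\{\mu(\overline H)<\eta,\ J_\nu(\mu)<J_*+\eta\}$, which contains $\mcA$.

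By Step 2 and Proposition~\ref{prop:descent}, a gradient step from $\mcR$ increases neither $\mu(H)$ nor the loss. Moreover, $\mcR$ lies in the closed set $\{\mu(H)\le\nu(H)/2\}$, which excludes $\nu$. This proves (a). A reweighting step preserves $\mu(H)=0$ and does not increase the loss, which proves (b).

For (c), minimize the loss over configurations of $N$ particles in $X\setminus H$, and also over the weights if they are trainable. For large $N$, a minimizer lies in $\mcR$, because empirical measures approximate the elements of $\mcA$. No particle of positive weight lies in $S_rK$. Otherwise a gradient step would give a feasible configuration with a smaller loss. Move any particles of zero weight onto one of positive weight. All particles are now outside $H'$, so the configuration is a local minimum among all configurations in $X$. Its value is at least $J_*$. The global minimum tends to $0$ by continuity of $J_\nu$ at $\nu$.
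\end{proof}

\section{Proofs for Section~\ref{sec:examples}}

We use one criterion throughout. Suppose that $J\ge0$ and that, for every $\mu$, there is a smooth $\Phi$ with
\begin{equation}\label{eq:crit}
J(\mu')\ge J(\mu)+\int\Phi\,d(\mu'-\mu)\ \text{ for all }\mu',\qquad \|\Phi\|_{13}\le C\sqrt{J(\mu)}.
\end{equation}
Then $J(\mu)-J(\mu')\le C\sqrt{J(\mu)}\,\zeta(\mu,\mu')$. When $J(\mu)>J(\mu')$, we divide by $\sqrt{J(\mu)}+\sqrt{J(\mu')}$ and obtain (L1) with $p=2$.

\begin{proof}[Proof of Proposition~\ref{prop:nets}]
For the IPM, (L1) is the triangle inequality together with $\mcF\subset C\mcB$, and (L2) holds because $\mcF\subset\mcT$.

The second loss is a supremum of affine functions of $\mu$, so it is convex. Fix $D$, and let $G(t)$ be the objective, with maximizer $t_*$ and maximum $J^D(\mu)$. Put $m=\ell'(0)\int D\,d(\mu-\nu)$. We have $G(0)=0$, and $G(t)\le mt-\lambda t^2$ by concavity of $\ell$. Hence $J^D\ge0$, $J^D(\nu)=0$, and $|t_*|\le C$. Strong concavity gives $\lambda t_*^2\le J^D(\mu)$. Therefore $\Phi=\ell(t_*D)$ satisfies $\|\Phi\|_{13}\le C|t_*|$, and \eqref{eq:crit} holds for $J^D$ uniformly in $D$. Taking the supremum over $D$ preserves (L1).

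Finally, $G(t)\ge mt-Ct^2$ for $|t|\le1$. Taking $t$ to be a small fixed multiple of $m$ gives $J^D\ge cm^2$. So $\mcF\subset\mcT$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:infconv}]
The hypotheses give $I_\nu^\star(\varphi)\ge\int\varphi\,d\nu$ for all $\varphi$, and
\[
I^\star_\nu(\varphi)\le\int\varphi\,d\nu+\frac{\|\varphi\|^2_\mcH}{4c}\qquad\text{if }\|\varphi\|_\mcH\le c.
\]
The first bound gives $J_\nu(\mu)\le\MMD^2(\mu,\nu)/(4\lambda)$. The second, with $\varphi$ a small fixed multiple of $\hat\mu-\hat\nu$, gives $J_\nu(\mu)\ge c'\MMD^2(\mu,\nu)$. Hence $J_\nu(\nu)=0$ and $\mcH\subset\mcT$.

As a function of $\hat\mu\in\mcH$, the loss is the conjugate of a proper, closed, $2\lambda$-strongly convex function. It is therefore convex and differentiable. Its gradient is the maximizer $\Phi_\mu$, and
\[
\|\Phi_\mu-\Phi_{\mu'}\|_\mcH\le\frac{\MMD(\mu,\mu')}{2\lambda}\le CW_1(\mu,\mu').
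\]
Comparison with $\varphi=0$ gives $\lambda\|\Phi_\mu\|_\mcH^2\le J_\nu(\mu)$. Since $\|\cdot\|_{13}\le C\|\cdot\|_\mcH$, we obtain \eqref{eq:crit}, (D2), and (D3).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:noise}]
Put $m_\mu=\mu*\phi$ and $u_\mu=m_\mu/m_\nu$. Then $J_\nu(\mu)=\int f(u_\mu)m_\nu\,dy$ is convex in $\mu$ and vanishes at $\nu$. Write $\mathsf e(y)$ for any bound $Ce^{C|y|}$ that is uniform in the measures and in $x\in X$. Since $X$ is bounded, the ratios $m_\mu/\phi$, $\phi/m_\mu$, and $|\partial^\alpha\phi(y-x)|/\phi(y)$ for $|\alpha|\le13$ are all at most $\mathsf e(y)$. The assumption on $f''$ then gives
\[
|f'(u_\mu)|+|u_\mu-1|\le\mathsf e\,\sqrt{f(u_\mu)},\qquad
|f'(u_\mu)-f'(u_{\mu'})|\le\mathsf e\,W_1(\mu,\mu'),
\]
and it shows that $J_\nu$ is uniformly bounded. By dominated convergence, the derivative is
\[
\Phi_\mu(x)=\int f'(u_\mu(y))\,\phi(y-x)\,dy.
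\]
As $\int\mathsf e\,\phi<\infty$, the Cauchy--Schwarz inequality gives $\|\Phi_\mu\|_{13}\le C\sqrt{J_\nu(\mu)}$. This proves \eqref{eq:crit} and (D2), and the second inequality above proves (D3).

Every polynomial $g$ equals $q*\phi$ for a polynomial $q$. By Cauchy--Schwarz again,
\[
\Big|\int g\,d(\mu-\nu)\Big|=\Big|\int q\,(u_\mu-1)\,m_\nu\,dy\Big|\le C_g\sqrt{J_\nu(\mu)},
\]
which proves (L2). All constants are uniform over compact sets of positive variances. The bounds therefore pass to averages by Jensen's inequality.
\end{proof}

\section{Proofs for Section~\ref{sec:poly}}\label{app:poly}

\begin{proof}[Proof of Proposition~\ref{prop:poly}]
We first work in the $(s,t)$-plane and give $s^it^j$ the weight $i+2j$. Let $V$ be the space of polynomials of weight at most $12$. Put
\[
A(s)=s(s^2-1)(s^2-4)(s-3),\qquad B(t)=t(t^2-1),\qquad Q_0=A^2+B^2.
\]
Let $G$ be the $6\times3$ grid of common zeros of $A$ and $B$, and let $G^\circ=G\setminus\{0\}$. Let $V_0\subset V$ be spanned by the monomials $s^it^j$ with $i\le5$ and $j\le2$. Evaluation on $G$ is a bijection $V_0\to\R^G$. We say that a polynomial \emph{vanishes doubly} at a point if its value and gradient are zero there.

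\emph{Step 1: a residue identity.}
For $z=(s,t)\in G$, let
\[
D_z=\operatorname{diag}\big(A'(s),B'(t)\big),\qquad N_z=\frac{D_z^{-1}}{\det D_z},\qquad
a_z=\Big(\frac{A''(s)}{A'(s)},\frac{B''(t)}{B'(t)}\Big)^{\!\top}.
\]
Every polynomial $g$ of weight at most $14$ satisfies the Euler--Jacobi type identity
\begin{equation}\label{eq:res}
\sum_{z\in G}N_z\big(\nabla g(z)-g(z)a_z\big)=0.
\end{equation}
Indeed, take $g=s^it^j$. The first component of the sum is the total residue of $s^i/A^2$ times the total residue of $t^j/B$. It vanishes unless $i\ge11$ and $j\ge2$. The second component is the total residue of $s^i/A$ times that of $t^j/B^2$. It vanishes unless $i\ge5$ and $j\ge5$. Both exceptions have weight at least $15$.

For $q\in V$, apply \eqref{eq:res} to $sq$ and to $tq$, and use the two results as the columns of a matrix. This gives
\begin{equation}\label{eq:mat}
q(0)N_0+\sum_{z\in G^\circ}N_z\nabla q(z)\,z^\top=O\Big(\max_{G^\circ}|q|\Big),
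\end{equation}
with an absolute implied constant.

\emph{Step 2: the unperturbed grid.}
Suppose that $q\in V$ vanishes doubly on $G^\circ$. By \eqref{eq:mat}, $q(0)=0$. Then \eqref{eq:res} with $g=q$ gives $\nabla q(0)=0$. Division by $A$ and $B$ does not raise weights, so we can write $q=\sum_{i,j}A^iB^jq_{ij}$, where $q_{ij}\in V_0$ and every term has weight at most $12$. The values on $G$ force $q_{00}=0$, and then the gradients force $q_{10}=q_{01}=0$. Since $A$ and $B$ both have weight $6$,
\begin{equation}\label{eq:M}
q=(A,B)\,M\,(A,B)^\top\qquad\text{for a constant symmetric matrix }M.
\end{equation}

\emph{Step 3: lowering one well.}
Each $z\in G$ is a nondegenerate minimum of $Q_0$, with Hessian $2D_z^2$. For small $F\in V_0$, the polynomial $Q_0+F$ has a unique critical point near $z$, which depends smoothly on $F$. Consider the map from $F$ to the $18$ critical values. Its derivative at $F=0$ is evaluation on $G$, which is invertible. So there is a smooth curve $Q_\eps\in Q_0+V_0$ through $Q_0$ whose critical value is $-\eps$ near the origin and $0$ near each $z\in G^\circ$.

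Let $E\in V_0$ equal $1$ at the origin and $0$ on $G^\circ$. Then $Q_\eps=Q_0-\eps E+O(\eps^2)$, and the critical points are
\[
z_\eps=z+\tfrac\eps2D_z^{-2}\nabla E(z)+O(\eps^2).
\]
Put $G_\eps^\circ=\{z_\eps:z\in G^\circ\}$. By construction, $Q_\eps$ vanishes doubly on $G_\eps^\circ$.

\emph{Step 4: rigidity in the plane.}
We claim that, for small $\eps>0$, the only elements of $V$ that vanish doubly on $G^\circ_\eps$ are the multiples of $Q_\eps$. Suppose not, and fix an inner product on $V$. Along a sequence $\eps\to0$ there are unit vectors $q_\eps\perp Q_\eps$ that vanish doubly on $G_\eps^\circ$ and converge to some $q_0$. Then $q_0$ is a unit vector orthogonal to $Q_0$. It has the form \eqref{eq:M}, so its Hessian at $z\in G$ is $2D_zMD_z$.

For $z\in G^\circ$, a Taylor expansion about $z_\eps$ gives
\[
q_\eps(z)=O(\eps^2),\qquad \nabla q_\eps(z)=-\eps D_zMD_z^{-1}\nabla E(z)+o(\eps).
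\]
Hence $N_z\nabla q_\eps(z)=-\eps MN_z\nabla E(z)+o(\eps)$. Applying \eqref{eq:mat} to $E$ gives $\sum_{G^\circ}N_z\nabla E(z)z^\top=-N_0$. Applying it to $q_\eps$ therefore gives
\[
q_\eps(0)N_0+\eps MN_0=o(\eps).
\]
Since $N_0$ is invertible, $M$ is a limit of scalar matrices, and so it is scalar. Then $q_0$ is a multiple of $Q_0$, which is a contradiction.

\emph{Step 5: lifting to $\R^d$.}
Choose $\rho_0<\rho_1<1$ so close to $1$ that $u\,(A^2)'(u)<0$ and $u\,(B^2)'(u)<0$ whenever $\rho_0\le|u|\le\rho_1$. For a small $\eps>0$, put
\[
P(y)=Q_\eps\big(s(y),t(y)\big),\qquad Z=\{y:(s(y),t(y))\in G^\circ_\eps\}.
\]
All points of $G$ have $t\ge-1$, so each critical point lifts to a sphere of positive radius in the variable $y'$. In particular, $P$ takes the value $-\eps$. Also $Z\subset\{\rho>\rho_1\}$, because $\max(|s|,|t|)\ge1$ on $G^\circ$.

Elements of $V_0$ have weight at most $9$, so $P$ has the stated leading form. On fixed small discs around the points of $G^\circ$, the polynomial $Q_\eps$ is convex with minimum $0$. Outside these discs and a small disc around the origin, we have $Q_0\ge c(1+s^{12}+t^6)$ and hence $|Q_\eps-Q_0|\le C\eps Q_0$. This proves (P1).

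At $\eps=0$, property (P2) follows from the choice of $\rho_0$ and $\rho_1$, because $\nabla s$ and $\nabla t$ are orthogonal and nonzero on $K$. It persists for small $\eps$ by compactness.

For (P3), note first that $P$ vanishes doubly on $Z$. Conversely, let $q$ have degree at most $12$ and vanish doubly on $Z$. Expand it as
\[
q(y)=\sum_YY(y')\,q_Y\big(s(y),t(y)\big),
\]
where $Y$ runs over a homogeneous basis of the harmonic polynomials on $\R^{d-1}$, and $q_Y$ has weight at most $12-\deg Y$. When $d=2$, this basis is $\{1,y_2\}$. The polynomials $Y$ are linearly independent on every sphere about the origin, so each $q_Y$ vanishes on $G^\circ_\eps$. On $Z$ we then have
\[
0=\partial_1q=\sum_YY\,\partial_sq_Y,\qquad 0=y'\cdot\nabla_{y'}q=2|y'|^2\sum_YY\,\partial_tq_Y.
\]
So each $q_Y$ vanishes doubly on $G_\eps^\circ$, and by Step 4 it is a multiple of $Q_\eps$. Since $Q_\eps$ has weight exactly $12$, we get $q_Y=0$ unless $Y$ is constant.
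\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:twin}]
Let $m(\tau)$ be the vector of moments of $\tau$ of degrees $1$ to $12$. We claim that $m(\sigma)$ is an interior point of the convex set $m(\mcP(\Omega))$. Otherwise, a supporting hyperplane gives a nonzero polynomial $q$ of degree at most $12$ with $q\ge0$ on $\Omega$ and $\int q\,d\sigma=0$. It vanishes doubly on $Z$, so it is a multiple of $P$. This is impossible, since $P$ takes both signs on $\Omega$.

Let $\mathbf e$ be the coordinate vector of the monomial $y_1^{12}$. For a small fixed $\kappa>0$ and all small $h$, the vector
\[
\frac{m(\sigma)-h\mathbf e-\kappa\,m(\delta_b)}{1-\kappa}
\]
equals $m(\tau')$ for some $\tau'\in\mcP(\Omega)$. Take $\tau_h=\kappa\delta_b+(1-\kapp)\tau'$.
\end{proof}

\section{Proofs for Section~\ref{sec:force}}\label{app:force}

We take $r$ so small that $S_r\Omega$ lies in the interior of $X$ and misses the support of $\nu'$. Then $\bar\mu_r(H)=0$.

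Let $g\in L\mcB+\R$ for some $L>0$, and let $q$ be the Taylor polynomial of degree $12$ of $g\circ S_r$ at the origin. Taylor's theorem gives
\begin{equation}\label{eq:taylor}
\|g\circ S_r-q\|_{C^1(\Omega)}\le CLr^{13},\qquad |[q]|\le Lr^{12}.
\end{equation}
Combining this with Proposition~\ref{prop:twin}, we obtain, for $\nu\in\mcO_r$,
\begin{equation}\label{eq:pair}
\Big|\int g\,d(\bar\mu_r-\nu)-w\sqrt r\,[q]\Big|\le CLr^{13}=CL\Delta\sqrt r.
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:size}]
The measure $\bar\nu_r$ has mass at least $w\kappa$ at $rb$, and this point is at distance at least $cr$ from $X\setminus H$. Hence $\nu(H)\ge w\kappa-Cr^{12}\ge w\kappa/2$.

By \eqref{eq:taylor} and \eqref{eq:pair}, $\zeta(\bar\mu_r,\nu)\le C\Delta$. Since $J_\nu(\nu)=0$, condition (L1) gives the upper bound on the loss.

For the lower bound we build a test function. Let $\Sigma$ be the finite support of $\nu_0$. Choose a smooth function $\psi$ that equals $1$ near the origin, equals $|x-a|^{12}$ near each $a\in\Sigma\setminus\{0\}$, and is positive elsewhere. For $x\in X$ with $|x|\ge Rr$,
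\begin{equation}\label{eq:far}
\psi(x)\,r^{12}P(x/r)\ge c\,\psi(x)|x|^{12}\ge c_1\dist(x,\Sigma)^{12},
\end{equation}
where $c_1>0$ does not depend on $r$.

Write $P=\sum_{j=0}^{12}P_j$, with $P_j$ homogeneous of degree $j$. Consider the linear map that records all derivatives of order at most $12$ on $\Sigma$. It maps $\mcT$ onto its finite-dimensional target, because the image is a dense subspace by (L2). We can thus correct any approximation from $\mcT$ by a fixed right inverse of this map. This yields $g_j\in\mcT$ that agree with $\psi P_j$ to order $12$ on $\Sigma$, with $\|g_j-\psi P_j\|_{12}$ as small as we wish. By Taylor's theorem on the convex set $X$, we can fix these functions so that
\[
|g_j-\psi P_j|\le\frac{c_1}{13}\dist(\cdot,\Sigma)^{12}\qquad\text{on }X.
\]

For $r\le1$, put $g=\sum_jr^{12-j}g_j$. Both $\|g\|_{13}$ and $C_g$ are bounded independently of $r$. By \eqref{eq:far}, $g\ge0$ outside $S_r\Omega$. Also $g=0$ on $\Sigma\setminus\{0\}$, and the Taylor polynomial of $g\circ S_r$ is $r^{12}P$. Since $P\ge0$ on $\{\rho\ge\rho_0\}$ and $P=0$ on $Z$, estimate \eqref{eq:taylor} gives
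\[
g\ge-Cr^{13}\ \text{ on }X\setminus H,\qquad \int g\,d\bar\mu_r\le Cr^{13}.
\]
As $[P]=1$, estimate \eqref{eq:pair} gives $\int g\,d\nu\le-w\Delta+Cr^{13}$. For small $r$, every $\mu\in\mcP(X\setminus H)$ therefore satisfies
\[
C_g\,J_\nu(\mu)^{1/p}\ge\int g\,d(\mu-\nu)\ge w\Delta/2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:shape}]
\emph{Existence.}
Let $\mu\in\mcP(X)$ and $\mu'\in\mcP(X\setminus H)$. By (L1), $J_\nu(\mu)^{1/p}\ge J_*^{1/p}-\beta\zeta(\mu,\mu')$. The tangent line inequality for $u\mapsto u^p$ then gives
\[
\max_{\Phi\in\Lambda\mcB}\Big[J_\nu(\mu)+\int\Phi\,d(\mu'-\mu)\Big]=J_\nu(\mu)+\Lambda\,\zeta(\mu,\mu')\ge J_*.
\]
The bracket is continuous, convex in $(\mu,\mu')$, and affine in $\Phi$, and both domains are compact and convex. By Sion's minimax theorem, a single $\Phi\in\Lambda\mcB$ makes the bracket at least $J_*$ for all $\mu$ and $\mu'$. Subtract $\min_{X\setminus H}\Phi$ from $\Phi$, and take $\mu'$ to be a Dirac mass at a point where this minimum is attained. This gives \eqref{eq:cert}.

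\emph{Shape.}
Fix the norm $\|q\|=\|q\|_{C^1(\Omega)}/\|P\|_{C^1(\Omega)}$ on polynomials of degree at most $12$. We first claim that there is $\eps''>0$ such that
\begin{equation}\label{eq:stab}
\|q\|=1,\quad q\ge-\eps''\text{ on }\Omega\cap\{\rho\ge\rho_0\},\quad\int q\,d\sigma\le\eps''
\quad\Longrightarrow\quad\|q-P\|_{C^1(\Omega)}\le\frac{\eps'}2.
\end{equation}
Indeed, any limit of such polynomials as $\eps''\to0$ is nonnegative on $\Omega\cap\{\rho\ge\rho_0\}$ and has zero $\sigma$-integral. It therefore vanishes doubly on $Z$, which lies in the interior of that set. By (P3) it equals $\pm P$, and its sign on $K$ excludes $-P$. The claim follows by compactness.

Now let $\Phi$ be any certificate. Let $q$ be the Taylor polynomial of $\Phi\circ S_r$, and put $\Gamma=\|q\|$ and $\omega=\beta^p\sqrt r$. By Proposition~\ref{prop:size}, $\Lambda\le C\beta^p\Delta^{p-1}$, and so
\[
\Lambda r^{13}\le C\omega\Delta^p.
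\]
Taking $\mu=\nu$ and then $\mu=\bar\mu_r$ in \eqref{eq:cert} gives
\begin{equation}\label{eq:two}
\int\Phi\,d\nu\le-c\Delta^p,\qquad
0\le w\int\Phi\circ S_r\,d\sigma\le\int\Phi\,d\bar\mu_r\le C\beta^p\Delta^p.
\end{equation}
By \eqref{eq:pair} and \eqref{eq:two}, $w\sqrt r\,[q]\ge(c-C\omega)\Delta^p$. For small $\omega$, it follows that
\[
\Gamma\ge c\,\Delta^p/\sqrt r\ge\Delta^p.
\]
Dividing \eqref{eq:taylor} and the second part of \eqref{eq:two} by $\Gamma$, we obtain
\[
\|\Gamma^{-1}(\Phi\circ S_r-q)\|_{C^1(\Omega)}\le C\omega,\qquad \int\Gamma^{-1}q\,d\sigma\le C\omega.
\]
Since $\Phi\ge0$ outside $H$, we also have $\Gamma^{-1}q\ge-C\omega$ on $\Omega\cap\{\rho\ge\rho_0\}$. The assumption $r\le c'\beta^{-2p}$ means that $\omega\le\sqrt{c'}$. Choose $c'$ so small that the preceding steps apply and $C\omega\le\min(\eps'',\eps'/2)$. Then \eqref{eq:stab} applies to $\Gamma^{-1}q$, and the result follows.
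\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:floor}]
Take $\nu_0$ to be a Dirac mass at a fixed interior point of $X$. In the proof of Proposition~\ref{prop:size} we may then take $\psi=1$ and $g_j=P_j$, so that all constants depend only on $X$ and $p$. Fix $\eps'=\frac12\min_KP$, and put $r=c'\beta^{-2p}$ and $\nu=\bar\nu_r$. As in the proof of Theorem~\ref{thm:main}, the set $H$ is a hole. The atom of $\nu$ at $rb$ has mass at least $\kappa$ and is at distance at least $cr$ from $X\setminus H$. Hence $W_1(\mu,\nu)\ge c\kappa r$ for every $\mu$ in the trap.
\end{proof}

\end{document}
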